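# MINIMUM TRADING SIZES TO ANY TOLERANCE IN PORTFOLIO MODELS WITH FEW FACTORS AND CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

This paper treats mean-variance optimization with minimum trading sizes. The model has \(t\) factors, uncorrelated residuals, \(m\) linear equations, a turnover limit, convex piecewise linear costs and bounded holdings. Perold (1984) obtains portfolios that are at least as good as the true optimum and violate at most \(m+t+2\) size restrictions, but a violating holding may lie anywhere in its forbidden interval. We keep both guarantees and make the violations arbitrarily small: measured as fractions of the forbidden intervals, they total at most a prescribed \(\varepsilon>0\). All other constraints hold exactly. For fixed \(m+t\), the running time is polynomial in the input length and \(1/\varepsilon\), with no condition number. A single list of convex programs, of polynomial length, covers the whole nonconvex efficient frontier for every right-hand side. The count falls to \(m+2\) if an error of order \(\varepsilon^2\) is accepted in the objective. Lower bounds show that the tolerance and the exponential dependence on the number of constraints are unavoidable.

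(FINANCE; PORTFOLIO; PARAMETRIC PROGRAMMING)

## 1. Introduction

A minimum trading size removes an interval from the range of a holding. Perold (1984, §4) restores these intervals, replaces the residual variance on each by its chord, and solves the resulting convex program parametrically. His solutions violate at most \(m+t+2\) size restrictions. Because his program is a relaxation, they are also at least as good as any portfolio that obeys all of them.

This controls how many restrictions are broken, but not by how much. A trade may come out at half the minimum, and rounding it destroys the other constraints. We show that the violations can be made as small as desired, with no increase in Perold's bound on their number and no loss against the true optimum.

The problem is stated in §1.1 and the results in §1.2, and §1.3 reviews earlier work. §§2 and 3 construct the list of convex programs, §4 bounds the number of violations, and §5 gives the lower bounds.

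### 1.1. Statement of the Problem

For \(\lambda\ge0\), consider

\[
\begin{aligned}
\text{minimize:}&\quad q(x)-\lambda r(x),\qquad q(x)=\tfrac12x^TCx-d^Tx,\\
\text{subject to:}&\quad Ax=b,\quad h(x)\le\tau,\quad x\in S=S_1\times\cdots\times S_n .
\end{aligned}\tag{1}
\]

Let OPT be the optimal value, with \(\mathrm{OPT}=+\infty\) if (1) is infeasible. The following assumptions hold throughout.

- All data are rational, and \(A\) is \(m\times n\).
- \(C=D+G^TPG\), where \(D\) is diagonal and nonnegative, \(G\) is \(t\times n\), and \(P\) is positive semidefinite.
- The net return \(r\) is separable, concave and piecewise linear. The turnover \(h\) is separable, convex and piecewise linear.
- Each \(S_i\) is an explicitly listed finite union of disjoint compact intervals, called *modes*. A mode may be a single point.

Write \([l_i,u_i]\) for the convex hull of \(S_i\). The open intervals between consecutive modes are *gaps*, and we assume there is at least one. Minimum trading sizes give a security at most three modes (sell, hold, buy) and two gaps. Round lots give more.

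A holding \(x_i\) inside a gap is a *violation*. Its *depth* is its distance to the nearer end of the gap, divided by the width of the gap. The depth of a portfolio is the sum of the depths of its violations.

Fix a rational \(\varepsilon\in(0,\frac12)\). A *pattern* \(\sigma\) selects a mode \(\sigma_i\) for each security. Let \(X_\sigma\) be the set of portfolios in which each holding lies in its selected mode or enters an adjacent gap, and the fractions of gap width entered total at most \(\varepsilon\). This set is a polytope. The union of all the \(X_\sigma\) is exactly the set of \(x\in[l,u]\) of depth at most \(\varepsilon\).

### 1.2. Results and Interpretation

Let \(N\) be the total number of modes and of breakpoints of \(r\) and \(h\). Let \(\nu\) be the largest number of gaps of one security. Taking maxima over all gaps, with \(w\) the width of the gap and \(i\) its security, put

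\[
\Lambda=\max\frac{u_i-l_i}{w},\qquad W=\max\, w^2(G^TPG)_{ii}.
\]

Thus \(W\) is the largest factor variance of a trade across one gap. Finally, put

\[
k=m+t+3,\qquad E=\min\{\Lambda/\varepsilon,\ (k/\varepsilon)^{k\nu}\}.
\]

**Theorem 1 (the whole frontier).** *In time \((NE)^{O(k)}\) times a polynomial in the input length, one can compute a list \(\mathcal L\) of at most \((NE)^{O(k)}\) patterns with the following property. For every \(x^*\in S\) there are \(\sigma\in\mathcal L\) and \(x\in X_\sigma\) such that*

\[
Ax=Ax^*,\quad Gx=Gx^*,\quad h(x)\le h(x^*),\quad q(x)\le q(x^*),\quad r(x)\ge r(x^*).\tag{2}
\]

*The list does not depend on \(b\), \(\tau\), \(\lambda\) or \(P\).*

**Theorem 2 (few and small violations).** *Given \(b\), \(\tau\) and \(\lambda\), within the same time bound one can either certify that (1) is infeasible or compute portfolios \(x',x''\in[l,u]\). Both satisfy the equations and the turnover limit exactly, both have depth at most \(\varepsilon\), and:*

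*(a) \(x'\) has at most \(m+t+2\) violations and objective value at most \(\mathrm{OPT}\);*

*(b) \(x''\) has at most \(m+2\) violations and objective value at most \(\mathrm{OPT}+2\varepsilon^2W\).*

For minimum trading sizes \(\nu\le2\), so the length of the list is at most

\[
N^{O(k)}(k/\varepsilon)^{O(k^2)}.
\]

This bound is independent of the numerical data, including the minimum sizes themselves. To illustrate the guarantee, take a minimum trade of 0.5% and \(\varepsilon=0.01\). Each offending trade is then at most 0.005% or at least 0.495%.

Since (1) is not convex, some efficient portfolios may be optimal for no value of \(\lambda\). Theorem 1 covers these as well.

### 1.3. Existing Approaches

Perold's count is of the type given by the Shapley–Folkman lemma (Starr 1969). That lemma underlies the duality gap bounds of Aubin and Ekeland (1976), Udell and Boyd (2016) and Bi and Tang (2016). It is also the basis of the algorithm of Dubois-Taine and d'Aspremont (2024) and the portfolio method of Moehle et al. (2021). Solving the convexified problem cannot by itself control depth. For instance, with \(S_i=\{0,1\}\), \(D=0\), \(G=P=I\) and objective \(\frac12\sum(x_i-\frac12)^2\), it puts every holding at the center of its gap.

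Branch-and-cut methods (Bienstock 1996) are exact but have no polynomial bound. Choi et al. (2026) give exact formulations of polynomial size for quadratics of fixed rank with indicator variables. Those formulations are relaxations once general linear constraints are added.

The closest result is that of Bienstock and Chen (2024). For a fixed number of factors and constraints, they compute in polynomial time a superoptimal solution that obeys trading thresholds exactly. Their solution satisfies the linear constraints only approximately, including those that define the factor exposures. Brinkop et al. (2025) give a guarantee of the same kind for linear integer programs, with a polynomial degree independent of \(m\).

A small residual does not imply that a solution of the equations is nearby. The point \((0,1)\) almost solves \(x_1+x_2=1\), \(x_1+(1+\eta)x_2=1\) for small \(\eta>0\), yet the only solution is \((1,0)\). Theorem 2 satisfies the equations exactly, however they are conditioned. In addition, those two methods treat one objective and one right-hand side at a time. Approximate Pareto sets (Papadimitriou and Yannakakis 2000) cover a whole frontier, but allow a loss in the objectives, which (2) does not.

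Several of our tools are standard:

- dynamic programming on rounded data (Ibarra and Kim 1975);
- bases of maximum volume (Awerbuch and Kleinberg 2008);
- subdivision of a Minkowski sum by generic costs (Huber and Sturmfels 1995);
- enumeration of cells in a parameter space of fixed dimension, as in Del Pia, Dey and Weismantel (2020).

The main new step is the exact repair of §2.3.

## 2. The Algorithm

We first put the problem in separable form. Let \(q_i(\xi)=\frac12D_{ii}\xi^2-d_i\xi\), so that

\[
q(x)=\sum_i q_i(x_i)+\tfrac12(Gx)^TP(Gx).
\]

Following Perold, replace \(q_i\) by its chord on every gap, and do the same for \(h_i\) and \(r_i\). Denote the results by bars. The functions \(\bar q_i,\bar h_i,-\bar r_i\) are convex. They are at least \(q_i,h_i,-r_i\) respectively, with equality on \(S_i\). Define

\[
f_i(\xi)=\bigl(A_{\cdot i}\xi,\ G_{\cdot i}\xi,\ \bar h_i(\xi),\ \bar q_i(\xi),\ -\bar r_i(\xi)\bigr)\in\mathbb R^k,\qquad f(x)=\sum_if_i(x_i).
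\]

For vectors in \(\mathbb R^k\), write \(v\preceq v'\) if the first \(m+t\) coordinates agree and the last three satisfy \(\le\). We shall prove Theorem 1 with the conclusion

\[
f(x)\preceq f(x^*),\tag{3}
\]

which implies (2).

If \(k\ge n\), we simply list all patterns, of which there are at most \(N^k\). Assume therefore that \(k<n\), and set

\[
H=\lceil48kn^2E^4\rceil .
\]

### 2.1. Reduction to One Holding per Mode

A *price* is a pair \((z,\eta)\), where \(\eta>0\) and \(z\in\mathbb R^k\) has its last three coordinates nonnegative. The *response* \(\xi_{ia}\) is the unique minimizer of

\[
z^Tf_i(\xi)+\tfrac12\eta\xi^2\tag{4}
\]

over mode \(a\) of security \(i\). Put \(v_{ia}=f_i(\xi_{ia})\) and \(v(\sigma)=\sum_iv_{i\sigma_i}\). All these quantities depend on the price.

**Lemma 1.** *Let \(x^*\in S\) have pattern \(\sigma^*\). There is a sequence of prices along which \(v(\sigma^*)\) converges to a vector \(v\preceq f(x^*)\).*

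*Proof.* Let \(B\) be the product of the modes of \(\sigma^*\). Let \(R(x)\) be \(f(x)-f(x^*)\) with the last three coordinates replaced by their positive parts. For \(\eta>0\), let \(x^\eta\) minimize

\[
\tfrac12\|R(x)\|^2+\tfrac12\eta\|x\|^2
\]

over \(B\), and set \(z=R(x^\eta)\). Then \((z,\eta)\) is a price.

By the chain rule, this objective has the same one-sided directional derivatives at \(x^\eta\) as the convex function \(z^Tf(x)+\frac12\eta\|x\|^2\). Hence \(x^\eta\) minimizes the latter over \(B\). Its coordinates are therefore the responses, and \(v(\sigma^*)=f(x^\eta)\).

Comparison with \(x^*\) gives \(\|R(x^\eta)\|^2\le\eta\|x^*\|^2\). Now let \(\eta\to0\) along a sequence on which \(x^\eta\) converges. ∎

### 2.2. A Reference Pattern and Its Table

Fix a price and a pattern \(\sigma^*\) for the rest of §2. A *mixture* is a family \(y_{ia}\ge0\) with \(\sum_ay_{ia}=1\) for each \(i\). Its *sum* is \(\sum_{i,a} y_{ia}v_{ia}\), and its *portfolio* is given by \(x_i=\sum_ay_{ia}\xi_{ia}\). By convexity,

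\[
f(x)\preceq\sum_{i,a}y_{ia}v_{ia}.\tag{5}
\]

We write \([a]\) for unit weight on mode \(a\). Number all the modes by distinct integers \(\iota(i,a)\in\{1,\dots,N\}\).

**Lemma 2.** *There are \(\pi\in\mathbb R^k\), \(\zeta\in\mathbb R\) and a mixture \(y\) with sum \(v(\sigma^*)\) such that, for each \(i\), the support of \(y_i\) is exactly the set of modes minimizing*

\[
\pi^Tv_{ia}+\zeta^{\iota(i,a)}.\tag{6}
\]

*At most \(k\) securities have more than one minimizer.*

*Proof.* The mixtures with sum \(v(\sigma^*)\) form a nonempty polytope. Minimize \(\sum\zeta^{\iota(i,a)}y_{ia}\) over it. The costs of two distinct vertices differ by a nonzero polynomial in \(\zeta\), so for some \(\zeta\) the optimum \(y\) is unique.

As a vertex, \(y\) has at most \(n+k\) positive entries. Hence at most \(k\) securities use more than one mode. A solvable linear program has a strictly complementary optimal pair (Goldman and Tucker 1956). Since \(y\) is the only optimum, there are multipliers whose reduced costs vanish on the support of \(y\) and are positive elsewhere. This is the assertion about (6). ∎

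Call a security *tied* if (6) has several minimizers. Define the *reference pattern* \(\sigma^0\) by taking the minimizer for each untied security, and \(\sigma^0_i=\sigma^*_i\) for each tied one. Put

\[
\Delta_i=v_{i\sigma_i^*}-v_{i\sigma_i^0}.
\]

Among the \(\Delta_i\), choose a basis \((\Delta_j)_{j\in J}\) of their span that has maximum volume. By Cramer's rule, every \(\Delta_i\) has coefficients in \([-1,1]\) in this basis. We have \(|J|\le k\). Every \(j\in J\) is untied, because \(\Delta_j\neq0\).

Call mode \(a\) of security \(i\) *admissible* if

\[
v_{ia}-v_{i\sigma^0_i}=\sum_{j\in J}c_{iaj}\Delta_j\quad\text{with all }|c_{iaj}|\le1 .
\]

Its *label* is then the integer vector \((\lfloor Hc_{iaj}\rfloor)_{j\in J}\). The admissible modes and their labels form the *table*.

A pattern is admissible if all its modes are, and its *signature* is the sum of their labels. In particular, \(\sigma^*\) is admissible.

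### 2.3. Exact Repair

The next lemma shows that the signature is all we need to know about \(\sigma^*\).

**Lemma 3.** *Let \(\sigma\) be an admissible pattern with the same signature as \(\sigma^*\). There is \(x\in[l,u]\) of depth at most \(\varepsilon\) such that \(f(x)\preceq v(\sigma^*)\), and \(x_i=\xi_{i\sigma_i}\) for all but at most \(2k\) securities.*

*Proof.* Equality of the signatures gives

\[
v(\sigma^*)-v(\sigma)=\sum_{j\in J}e_j\Delta_j,\qquad |e_j|\le n/H.\tag{7}
\]

We build a family of mixtures that cancel this error exactly, and then select one whose portfolio has small depth.

*Step 1: a direction.* For \(j\in J\), put

\[
\delta_j=\xi_{j\sigma_j^*}-\xi_{j\sigma_j^0}\neq0,\qquad \theta_j=(\xi_{j\sigma_j}-\xi_{j\sigma^0_j})/\delta_j .
\]

Choose \(\theta\in[\frac14,\frac34]\) with

\[
|\theta-\theta_j|\ge\frac1{8k}\quad\text{for all }j\in J.\tag{8}
\]

This is possible because the excluded values have total length at most \(\frac14\).

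With \(y\) from Lemma 2, let \(\bar y_i=\theta[\sigma_i^*]+(1-\theta)y_i\). The mixture \(\bar y\) has sum \(v(\sigma^*)\). For \(j\in J\) it puts weight \(\theta\) on \(\sigma_j^*\) and \(1-\theta\) on \(\sigma^0_j\).

*Step 2: a sparse version of the direction.* Minimize \(\sum\beta_{ia}\) over \(\beta\ge0\) subject to

\[
\sum_{i\notin J}\sum_a\beta_{ia}(v_{ia}-v_{i\sigma_i})=\sum_{i\notin J}\sum_a\bar y_{ia}(v_{ia}-v_{i\sigma_i}).\tag{9}
\]

The choice \(\beta=\bar y\) is feasible. A basic optimal solution therefore has total at most \(n\), and it has at most \(k\) nonzero entries.

*Step 3: the family.* Put \(s_0=16kn/H\), so that \(s_0E^4\le1/n\). For \(s\in[s_0,1/n]\), define

\[
\begin{aligned}
y_i(s)&=[\sigma_i]+s\sum_a\beta_{ia}\bigl([a]-[\sigma_i]\bigr),&&i\notin J,\\
y_j(s)&=(1-s)[\sigma_j]+s\bar y_j+(1-s)e_j\bigl([\sigma_j^*]-[\sigma_j^0]\bigr),&&j\in J.
\end{aligned}
\]

The first line is nonnegative because \(sn\le1\). The second is nonnegative because \(s\bar y_j\) has weight at least \(s/4\) on each of \(\sigma_j^*\) and \(\sigma_j^0\), while

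\[
|e_j|\le s/(16k).\tag{10}
\]

Thus \(y(s)\) is a mixture. By (9) and (7), its sum is

\[
v(\sigma)+s\bigl(v(\sigma^*)-v(\sigma)\bigr)+(1-s)\sum_{j\in J}e_j\Delta_j=v(\sigma^*).
\]

By (5), its portfolio \(x(s)\) satisfies \(f(x(s))\preceq v(\sigma^*)\).

*Step 4: the displacements.* Put

\[
\rho_i=\sum_a\beta_{ia}(\xi_{ia}-\xi_{i\sigma_i})\quad(i\notin J),\qquad \rho_j=(\theta-\theta_j)\delta_j\quad(j\in J).
\]

At most \(2k\) of these numbers are nonzero. The displacement \(x_i(s)-\xi_{i\sigma_i}\) equals \(s\rho_i\) for \(i\notin J\), and \(s\rho_i+(1-s)e_i\delta_i\) for \(i\in J\). By (8) and (10), in both cases

\[
\tfrac12s|\rho_i|\le|x_i(s)-\xi_{i\sigma_i}|\le\tfrac32s|\rho_i|.\tag{11}
\]

In particular, at most \(2k\) holdings move.

*Step 5: choice of \(s\).* Suppose first that \(E=\Lambda/\varepsilon\). For \(i\notin J\) we have \(|\rho_i|\le(u_i-l_i)\sum_a\beta_{ia}\). For \(j\in J\) we have \(|\rho_j|\le u_j-l_j\), because \(\rho_j=\sum_a\bar y_{ja}\xi_{ja}-\xi_{j\sigma_j}\). Each holding starts from a point of \(S_i\), so (11) bounds the depth of \(x(s_0)\) by

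\[
\tfrac32s_0(n+k)\Lambda\le48kn^2\Lambda/H\le\varepsilon .
\]

Suppose instead that \(E=(k/\varepsilon)^{k\nu}\). Consider a moving security \(i\) and one of its gaps, of width \(w\) and at distance \(\alpha\ge0\) from \(\xi_{i\sigma_i}\). If \(x_i(s)\) lies in this gap at depth greater than \(\varepsilon/(2k)\), then

\[
\alpha+\frac{\varepsilon w}{2k}<|x_i(s)-\xi_{i\sigma_i}|<\alpha+w .
\]

By (11), this confines \(s\) to an open interval whose endpoints have ratio at most \(6k/\varepsilon\). There are at most \(2k\nu\) such intervals. Each contains at most one of the \(2k\nu+1\) numbers

\[
s_0(6k/\varepsilon)^p,\qquad p=0,1,\dots,2k\nu .
\]

Since \(k/\varepsilon>6\), all these numbers are at most \(s_0E^4\le1/n\). One of them avoids every interval. For that \(s\), each of the at most \(2k\) moving holdings has depth at most \(\varepsilon/(2k)\), so \(x(s)\) has depth at most \(\varepsilon\). ∎

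### 2.4. Discussion

No condition number enters because the error (7) is measured in a basis of moves that are available, in both directions, to cancel it. The gap widths drop out of the second bound for a different reason. A small enough step barely enters a gap, and a large enough step clears it. With only \(2k\) holdings in motion, few step sizes are bad.

## 3. Generating the List

The table depends on the price and on \(\sigma^*\), and we know neither. We therefore generate every table that can occur, using the following result.

**Sign enumeration** (Basu, Pollack and Roy 2006, Chapter 13). *Given \(M\ge2\) rational polynomials of degree at most \(g\) in \(p\) real variables, at most \((Mg)^{O(p)}\) vectors of signs in \(\{-,0,+\}^M\) are realized. They can be listed in time \((Mg)^{O(p)}\) times a polynomial in the bit length of the coefficients.*

**Lemma 4.** *In time \((NH)^{O(k)}\) times a polynomial in the input length, one can list \((NH)^{O(k)}\) tables that include every table arising in §2.2.*

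*Proof.* On each mode, (4) is strictly convex and piecewise quadratic. Its minimizer is an endpoint, a breakpoint, or the stationary point of one piece. In the last case it is a linear form in \(z\) divided by the positive number \(z_{k-1}D_{ii}+\eta\).

There are thus \(O(N)\) possible *formulas* for responses in all. The applicable ones are determined by the signs of the one-sided derivatives of (4) at endpoints and breakpoints. These derivatives are \(O(N)\) linear forms in \((z,\eta)\). Under each formula, \(v_{ia}\) is a vector of polynomials of degree at most two, divided by \((z_{k-1}D_{ii}+\eta)^2\).

Enumerate the following discrete information, for which there are \(N^{O(k)}\) possibilities:

- the tied securities and their modes in \(\sigma^*\);
- the set \(J\), the modes \(\sigma_j^*,\sigma_j^0\) for \(j\in J\), and the formulas for their responses;
- unit vectors that complete \((\Delta_j)_{j\in J}\) to a nonsingular \(k\times k\) matrix \(V\).

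Let \(V_j(v)\) be \(V\) with column \(j\) replaced by \(v\). For each possibility, form the following functions of the \(2k+2\) variables \((z,\eta,\pi,\zeta)\):

(i) the linear forms above, and \(\det V\);

(ii) \(\pi^T(v_{ia}-v_{ia'})+\zeta^{\iota(i,a)}-\zeta^{\iota(i,a')}\);

(iii) \(H\det V_j(v_{ia}-v_{ia'})-\gamma\det V\), for every column \(j\) and every integer \(\gamma\in[-H,H]\).

In (ii) and (iii), take every security \(i\), every pair of its modes, and every choice of formulas for these two modes. Clearing the positive denominators leaves \(O(kN^2H)\) polynomials of degree \(O(N)\).

Their signs determine the table. Family (i) identifies the formulas. Family (ii), together with the enumerated modes of the tied securities, identifies \(\sigma^0\). By Cramer's rule, family (iii) and the sign of \(\det V\) compare each coordinate of \(V^{-1}(v_{ia}-v_{i\sigma_i^0})\) with every \(\gamma/H\). A mode is admissible exactly when the coordinates on the added unit vectors vanish and the others lie in \([-1,1]\). The same comparisons give its label.

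Apply sign enumeration to each possibility and read off the tables. Discard any sign vector that does not yield a table. Tables that correspond to no actual price do no harm. ∎

The list \(\mathcal L\) is built in three steps.

1. Generate the tables of Lemma 4.
2. For each table, find one admissible pattern for each attainable signature. To do so, process the securities in order and keep one partial pattern for each attainable sum of labels. There are at most \((2nH+1)^k\) sums at each stage.
3. Put into \(\mathcal L\) every pattern that differs in at most \(2k\) securities from one found in step 2.

Step 3 multiplies the count by at most \((N+1)^{2k}\). Since \(H=(NE)^{O(1)}\), the size and running time are as stated in Theorem 1. No step uses \(b\), \(\tau\), \(\lambda\) or \(P\).

*Proof of Theorem 1.* Let \(X=\bigcup_{\sigma\in\mathcal L}X_\sigma\), a compact set, and let \(x^*\in S\) have pattern \(\sigma^*\).

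For any price, step 1 generates the table of §2.2. Step 2 then finds an admissible \(\sigma\) with the signature of \(\sigma^*\). Lemma 3 gives a portfolio \(x\) of depth at most \(\varepsilon\) with \(f(x)\preceq v(\sigma^*)\). The pattern formed by the modes nearest to the holdings of \(x\) differs from \(\sigma\) in at most \(2k\) securities. By step 3, \(x\in X\).

Apply this to each price in the sequence of Lemma 1, and pass to a convergent subsequence of the resulting portfolios. The limit lies in \(X\). Since \(f\) is continuous, it satisfies (3). ∎

## 4. The Number of Violations

*Proof of Theorem 2.* Put

\[
F(x)=\sum_i\bigl(\bar q_i(x_i)-\lambda\bar r_i(x_i)\bigr)+\tfrac12x^TG^TPGx .
\]

This function is at least the objective of (1) on \([l,u]\), and equals it on \(S\). For each \(\sigma\in\mathcal L\), solve

\[
\text{minimize: }F(x)\qquad\text{subject to: }Ax=b,\quad \bar h(x)\le\tau,\quad x\in X_\sigma.\tag{12}
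\]

With a separate variable for each piece, (12) is a convex quadratic program. It can be solved exactly in polynomial time (Kozlov, Tarasov and Khachiyan 1980).

If all these programs are infeasible, then so is (1), by (3). Otherwise let \(x\) be the best solution found. Again by (3), \(F(x)\le\mathrm{OPT}\).

Hold fixed the holdings of \(x\) that lie in \(S_i\). Write each remaining holding as \(a_i\pm w_ip_i\). Here \(a_i\) is the nearer end of its gap, \(w_i\) is the width, and the sign points into the gap. Let \(p\) vary over the simplex on which \(p\ge0\) and \(\sum p_i\) keeps its present value, which is at most \(\varepsilon\). On this simplex every \(f_i\) is affine in \(p\), and the depth is at most \(\varepsilon\).

For (a), also require \(Ax\), \(Gx\) and \(\bar h(x)\) to keep their present values. With the equation for \(\sum p_i\), this gives \(m+t+2\) equations. On the resulting polytope \(F\) is affine. A minimizing vertex has at most \(m+t+2\) positive coordinates and value at most \(F(x)\). It defines \(x'\).

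For (b), omit the \(t\) equations for \(Gx\), and minimize the first-order expansion of \(F\) in \(p\) at the present point. A minimizing vertex \(p''\) has at most \(m+2\) positive coordinates. The corresponding portfolio satisfies

\[
F(x'')-F(x)\le\tfrac12(x''-x)^TG^TPG(x''-x)\le\tfrac12W\Bigl(\sum_i|p_i''-p_i|\Bigr)^2\le2\varepsilon^2W.\qquad∎
\]

### 4.1. Remarks

(i) Membership in \(X_\sigma\) adds to the bounds one separable convex piecewise linear constraint, of the same kind as the turnover limit. Each program (12) can therefore be traced parametrically in \(\lambda\). The best pattern changes with \(\lambda\), so the selected portfolio may jump.

(ii) The portfolio in Theorem 1 can be taken to have at most \(m+t+3\) violations. Start from (3), and in the argument for (a) also hold \(\bar r(x)\) fixed and minimize \(\sum\bar q_i(x_i)\).

(iii) If exact trading sizes matter more than exact equations, move each violating holding to the nearer end of its gap. In any norm, this changes \(Ax\) by at most \(\varepsilon\max w\|A_{\cdot i}\|\), with the maximum taken over gaps.

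## 5. Limits to Further Improvement

Three lower bounds show how much room is left. Each uses \(S_i=\{0,1\}\) and \(r=h=0\), so that \(\Lambda=1\) and \(N=2n\).

**Theorem 3.** *Let \(p=m+t\ge1\).*

*(a) For every \(\varepsilon\in(0,\frac12)\) there are instances, with \(n\) arbitrarily large, on which any list with property (2) has at least \((n/(4p\varepsilon))^p\) patterns.*

*(b) Fix \(m\) and \(t\). Unless \(\mathrm P=\mathrm{NP}\), no polynomial-time algorithm finds, for every feasible instance, an \(x\in[l,u]\) with \(Ax=b\), value at most \(\mathrm{OPT}\), and fewer than \(m+t\) violations.*

*(c) Under the exponential time hypothesis there is \(c>0\) such that, for \(t=0\) and each fixed \(m\), the task of Theorem 2 cannot be performed in time \(\varepsilon^{-cm}\) times a polynomial in the input length.*

*Proof.* (a) Choose \(L\) with \(1/(2\varepsilon)\le2^L<1/\varepsilon\), and any integer \(M\ge L\). Give each of the \(p\) rows of \(A\) and \(G\) its own group of \(L+M\) securities. The coefficients in a group are \(1,2,\dots,2^{L-1}\) and \(M\) copies of \(2^L\). Then \((Ax^*,Gx^*)\) takes \(((M+1)2^L)^p\) different integer values on \(S\).

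On \(X_\sigma\), each row differs from its value at the 0–1 point \(\sigma\) by at most \(\varepsilon2^L<1\). A pattern can therefore serve only one of these integer vectors. Since \(n\le2pM\), the bound follows.

(b) Take \(m+t\) copies, on disjoint variables \(x^1,\dots,x^{m+t}\), of a subset sum equation \(a^Tx=T\). Impose \(m\) copies as constraints. Use the other \(t\) as factors, with \(D=0\) and \(P=I\). Choose \(d\) so that, up to a constant, \(q\) is the sum of \(\frac12(a^Tx^j-T)^2\) over those \(t\) copies.

If the equation has a 0–1 solution, any portfolio with \(Ax=b\) and value at most OPT satisfies all \(m+t\) copies. With fewer than \(m+t\) violations, some copy is integral. The algorithm would thus solve subset sum.

(c) The hypothesis implies that, for some \(c>0\), subset sum with \(L\)-bit numbers cannot be solved in time \(2^{cL}\) times a polynomial (Jansen, Land and Land 2016). Write the numbers with \(m\) digits in base \(B=2^{\lceil L/m\rceil}\). Each of the at most \((n+1)^m\) choices of carries gives a system of \(m\) integer equations with coefficients in \([0,B)\). The subset sum instance is solvable exactly when one of these systems has a 0–1 solution.

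Take \(\varepsilon=1/(2B)\). Rounding a solution of depth at most \(\varepsilon\) leaves integer residuals of absolute value less than one, so it gives an exact 0–1 solution. The supposed algorithm would decide subset sum in time \((2B)^{cm}\le2^{cL+2cm}\) times a polynomial, a contradiction. ∎

For fixed \(m+t\ge1\), the list size \((N\Lambda/\varepsilon)^{O(k)}\) is therefore optimal up to the constant in the exponent. Unless \(\mathrm P=\mathrm{NP}\), the count in Theorem 2(a) is within two of the best attainable in polynomial time, and \(\varepsilon=0\) is unattainable.

These are complexity results. We report no experiments, and for models with dozens of factors the algorithm is not a practical substitute for Perold's. We have not determined whether the exponent \(k^2\) is necessary when \(\Lambda\) is unbounded. Nor have we determined whether, for a single \(\lambda\) and right-hand side, the degree in \(N\) can be made independent of \(m+t\).
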